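# LEARNING-AUGMENTED LEARNING OF GAUSSIAN MIXTURES WITH CONSTANT OVERLAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning a mixture of $k$ Gaussians in $d$ dimensions is believed to require superpolynomial time, but a predictor that suggests labels for the samples can remove this obstacle. The known polynomial-time algorithm with lists of labels reaches error $\tilde{\mathcal O}(\varepsilon)$ when any two components overlap by at most $\mathrm{poly}(\varepsilon/k)$. We replace this hypothesis by one that involves neither $\varepsilon$ nor $k$: each component may share a small *constant* fraction of its mass with the rest of the mixture. Weights and covariances are arbitrary, and the predictor needs only constant precision and recall, however small. Our algorithm recovers the weighted components to total error $\varepsilon$ in time $\mathrm{poly}(dk/\varepsilon)$. For uniform mixtures it uses $\mathrm{poly}(dk)+\mathcal O(kd^2/\varepsilon^2)$ samples, and pairwise overlap $c/k$ suffices for a constant $c>0$. We also show that pairwise overlap $k^{-o(1)}$ does not suffice for efficient statistical query algorithms, even with a 99% accurate predictor.

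## 1 INTRODUCTION

A Gaussian mixture model is a density $D=\sum_{i=1}^k w_iG_i$ on $\mathbb R^d$, where $G_i=\mathcal N(\mu_i,\Sigma_i)$ and the positive weights $w_i$ sum to one. Recovering the weights and components from samples is among the oldest problems in statistics. Dasgupta (1999) gave the first efficient algorithm for separated components. Without separation, polynomial time is possible for each fixed $k$ (Moitra & Valiant, 2010; Bakshi et al., 2022).

For growing $k$, the obstacle is computational. About $kd^2/\varepsilon^2$ samples determine the density to total variation error $\varepsilon$ (Ashtiani et al., 2018). Yet statistical query (SQ) algorithms need complexity $d^{\Omega(k)}$, even for almost disjoint components (Diakonikolas et al., 2017).

**Learning-augmented algorithms.** Imperfect advice is known to help in $k$-means clustering (Ergun et al., 2022) and in learning one Gaussian (Bhattacharyya et al., 2025). The paper *Learning-Augmented Learning of Gaussian Mixture Models*, which we cite as [LA], introduced an oracle that attaches a list of possible labels to each sample. Its Theorems 1.1 and 1.2 learn a uniform mixture to error $\tilde{\mathcal O}(\varepsilon)$ in time $\mathrm{poly}(dk/\varepsilon)$, provided the oracle has a sufficiently small constant error rate and

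$$-\log\bigl(1-d_{\mathsf{TV}}(G_i,G_j)\bigr)=\Omega(\log(k/\varepsilon))\quad\text{for all }i\ne j.\tag{1}$$

That algorithm list-decodes each label class (Ivkov & Kothari, 2022), clusters the samples, and applies a refinement of Diakonikolas et al. (2020), which needs (1). Theorem B.3 of [LA], on single labels, does not state (1), but its proof uses the same refinement. Under (1), the overlap of a given mixture limits the accuracy that can be guaranteed for it.

**Learning from crude estimates.** Chen & Kalavasis (2026) turn a list of crude component estimates into a density estimate with no separation at all. Combined with the list-decoding step of [LA], their method takes time $\mathrm{poly}(k/\varepsilon)\,d^{\mathcal O(\log(1/\varepsilon))}$. This is not polynomial, and it does not recover the components. Polynomial-time local refinement is known for spherical components at separation $\Omega(\sqrt{\log k})$ (Regev & Vijayaraghavan, 2017; Kwon & Caramanis, 2020) and for separated components with a common covariance (Bing et al., 2025). These methods start from one good estimate per component.

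### 1.1 OUR CONTRIBUTIONS

We show that advice gives polynomial time, at every accuracy, once the true mixture can be clustered with a small constant error.

**List oracle.** We say that the oracle has *quality* $\kappa$ if every label has precision and recall at least $\kappa$. Its answers may otherwise be adversarial. The precision and recall assumptions of [LA] give constant quality. We allow any constant $\kappa>0$, so the true label may be absent from most lists.

**Clusterable mixtures.** We call $D$ *$c$-clusterable* if

$$\int\min\Bigl(w_iG_i,\ \sum_{j\ne i}w_jG_j\Bigr)\le c\,w_i\quad\text{for all }i.\tag{2}$$

The left side is the error probability of the best test of whether a sample came from $G_i$.

**Theorem 1.1.** *For every $\kappa\in(0,1]$ there is $c=c(\kappa)>0$ with the following property. Let $D=\sum_{i\in[k]}w_iG_i$ be any $c$-clusterable mixture on $\mathbb R^d$, and let $\varepsilon\in(0,1)$. Given a list oracle of quality $\kappa$, an algorithm using $\mathrm{poly}(dk/\varepsilon)$ samples and time returns a Gaussian mixture $\sum_{i\in[k]}u_iH_i$ such that, with probability at least $0.9$ and after relabeling,*

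$$\sum_{i\in[k]}\|w_iG_i-u_iH_i\|_1\le\varepsilon .$$

*If a lower bound $w$ on the weights is known, then $\mathrm{poly}(d/w)+\mathcal O(kd^2/\varepsilon^2)$ samples suffice, and only $\mathrm{poly}(d)\log(2k)/w$ of them are shown to the oracle. The polynomials depend only on $\kappa$.*

A uniform mixture satisfies (2) as soon as

$$-\log(1-d_{\mathsf{TV}}(G_i,G_j))\ge\log k+\log(1/c)\quad\text{for all } i\neq j,$$

which follows from (1) with a large enough constant. Condition (2) can be much weaker still. For example, it holds for any number of equally weighted unit-variance Gaussians placed along a line at a large constant spacing. The term $kd^2/\varepsilon^2$ matches the lower bound of Ashtiani et al. (2018) up to logarithmic factors.

Our algorithm starts, as in [LA], from a list containing a crude estimate of each component along with many false candidates. Two difficulties then arise. Clustering leaves a constant bias. Also, (2) leaves no room for a union bound over components, so the errors on many neighbors can hide a component entirely.

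We therefore work in rounds, each of which halves a global error potential. A round first fits a density whose error is a small constant fraction of the *current* error. We use the method of Chen & Kalavasis (2026), and show that this relative guarantee needs only polynomials of constant degree. Next, for each candidate, we subtract our estimates of the other components from the fitted density and regress the logarithm of the remainder on quadratics. By (2), only an $\mathcal O(\sqrt c)$ fraction of each component's error reaches all the other regressions combined. Hence most hidden components, by weight, are uncovered in each round. Finally, a rigidity lemma, whose constants do not depend on $k$ or $d$, controls the false candidates.

**Necessity of separation.** Our second result shows that the order $\log k$ in the pairwise condition cannot be reduced in the SQ model.

**Theorem 1.2.** *For all $p\ge2$ and $\alpha\in(0,1)$ there are $\gamma,\varepsilon>0$ such that the following holds for infinitely many $k$. There is a family of uniform $k$-mixtures in dimension $d\le2k$ with $-\log(1-d_{\mathsf{TV}}(G_i,G_j))\ge\gamma\log k$ for all $i\neq j$. Each comes with a random predicted label $Y$ for the sample $X$, with precision and recall at least $1-\alpha$ on every component. Any SQ algorithm that has access to $(X,Y)$ and learns these mixtures to total variation error $\varepsilon$ needs $2^{k^{\Omega(1)}}$ queries or tolerance below $k^{-p}$.*

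## 2 MODEL

We identify distributions with their densities and take all covariances to be nonsingular. Running times count real arithmetic operations, including elementary functions, eigendecompositions and Gaussian draws.

**Definition 2.1** (List oracle). *Given a batch of independent samples from $D$, a list oracle returns a subset of $[k]$ for each sample. Let $C_i$ be the samples drawn from $G_i$, and let $P_i$ be those whose subset contains $i$. The oracle has quality $\kappa$ if $|P_i\cap C_i|\ge\kappa\max(|P_i|,|C_i|)$ for all $i$.*

The oracle may see the whole batch and the true labels. Section 3 of [LA] assumes $|P_i\cap C_i|\ge(1-\alpha)|C_i|$ and $|P_i|=\mathcal O(|C_i|)$, which gives $\kappa=\Omega(1-\alpha)$.

We write $g_i=w_iG_i$, and $\pi_i=g_i/D$ for the posterior probability of label $i$.

**Fact 2.2.** *A uniform mixture with $\sum_{j\ne i}(1-d_{\mathsf{TV}}(G_i,G_j))\le c$ for all $i$ is $c$-clusterable. Every $c$-clusterable mixture satisfies $\mathbb E_{G_i}[1-\pi_i]\le c$.*

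*Proof.* Use $\min(a,\sum_jb_j)\le\sum_j\min(a,b_j)$ for the first claim and $ab/(a+b)\le\min(a,b)$ for the second. □

A *weighted Gaussian* $f$ is a positive multiple of a Gaussian density. We write $|f|=\int f$ and $\bar f=f/|f|$. Expectation under $\bar f$ is denoted $\mathbb E_f$, and $\|q\|_f^2=\mathbb E_fq^2$. A *quadratic* is a polynomial of degree at most two. We also use

$$h^2(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad \mathrm{aff}(f,g)=\int\sqrt{\bar f\bar g}\ \ge\ 1-d_{\mathsf{TV}}(\bar f,\bar g).$$

## 3 LIST ORACLES

This section presents the algorithm and the lemmas behind Theorem 1.1. Appendix A collects standard tools, and Appendix B contains the proofs. We need one coarse and one fine notion of proximity.

**Definition 3.1** (Close and near). *Weighted Gaussians $f,g$ are $\Lambda$-close if $\mathrm{aff}(f,g)\ge1/\Lambda$ and $1/\Lambda\le|f|/|g|\le\Lambda$. Put $\ell(f,g)=\|\log(f/g)\|_g$. We say that $f$ is near $g$ if $\ell(f,g)\le r_0$, where $r_0$ is the absolute constant of Lemma A.3.*

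Following [LA], we use the oracle only as input to a list-decoding algorithm.

**Theorem 3.2** (Theorem 1.4 in Ivkov & Kothari (2022)). *Let $a\in(0,1)$ and $m\ge n_0=d^{\mathrm{poly}(1/a)}$. Suppose an adversary replaces all but $am$ of $m$ independent samples from a Gaussian $G$. An algorithm running in time $m^{\mathrm{poly}(1/a)}$ on the result returns $2^{\mathrm{poly}(1/a)}$ Gaussians. With probability $0.99$, one of them has total variation distance at most $1-\exp(-\mathrm{poly}(1/a))$ from $G$.*

**Lemma 3.3.** *There is $\Lambda=\Lambda(\kappa)\ge2$ such that, for any $\omega\in(0,1]$, polynomial time and $\mathrm{poly}(d)\log(2k)/\omega$ samples with advice give a list $\mathcal L$ of $\mathcal O_\kappa(k\log 2k)$ Gaussians with the following property. With probability $0.99$, every $G_i$ with $w_i\ge\omega$ has affinity at least $1/\Lambda$ with a member of $\mathcal L$.*

The next lemma is a relative-error version of the density estimator of Chen & Kalavasis (2026).

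**Lemma 3.4.** *Fix $\Lambda$ and $\eta>0$. Given a list $\mathcal K$ of Gaussians and $\zeta\in(0,1)$, an algorithm* FIT *uses $\mathrm{poly}(d|\mathcal K|/\zeta)$ samples and time and returns a positive, efficiently evaluable density $\hat D$. For any $H_1,\dots,H_k\in\mathcal K$ with $\mathrm{aff}(G_i,H_i)\ge1/\Lambda$,*

$$\mathbb E\,h^2(D,\hat D)\le\eta\sum_iw_ih^2(G_i,H_i)+\zeta^2 .$$

A false candidate might agree with $D$ by matching different components in different places. Our structural lemma shows that it must then put constant mass where no component dominates.

**Lemma 3.5** (Rigidity). *There is an absolute constant $r\in(0,1/100)$ such that the following holds for every Gaussian mixture $D$ and weighted Gaussian $f$. Let*

$$U=\{x:\ |\log(f/D)|\le2r,\ \max_j\pi_j\ge1-r\}.$$

*If $\bar f(U)\ge1-4r$, then $f$ is near some $g_j$.*

By Lemma A.2(d), we can fix $\Lambda_1\ge\Lambda$ such that two Gaussians with affinity at least $1/\Lambda$ to a third have mutual affinity at least $1/\Lambda_1$. We obtain $\Lambda_2\ge\Lambda_1$ from $\Lambda_1$ in the same way. The constants $T$ and $\eta$ below depend only on $\Lambda$.

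The algorithm maintains a set $\mathcal A$ of weighted Gaussians. Both subroutines have access to $\mathcal A$ and to the current fit $\hat D$.

---
**Algorithm 1** REFIT$(f)$, to improve one candidate

1. $B_f\leftarrow\sum\{a\in\mathcal A:\mathrm{aff}(a,f)<1/\Lambda_1\}$
2. $F\leftarrow\log((\hat D-B_f)/f)$ and $S\leftarrow\{x:B_f\le\hat D/2,\ |F|\le T\}$
3. $q_f\leftarrow$ the quadratic $q$ minimizing $\mathbb E_f[\mathbf 1_S(F-q)^2]$, up to error $\zeta$ in $\|\cdot\|_f$
4. Return $f^+=fe^{q_f}$ and the residual $\mathrm{res}(f)=\|q_f\|_f$

---
**Algorithm 2** SELECT$(\mathcal C)$, to discard false and repeated candidates

1. $\mathcal A'\leftarrow\emptyset$
2. For each $f\in\mathcal C$, in increasing order of $\mathrm{res}(f)$:
   - $R_f\leftarrow\{x:|\log(f/\hat D)|\le r,\ B_f\le\hat D/4,\ \sum_{a\in\mathcal A'}a\le\hat D/4\}$
   - Estimate $\bar f(R_f)$ within $r/2$, and add $f$ to $\mathcal A'$ if the estimate is at least $1-3r/2$
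3. Return $\mathcal A'$

---
**Algorithm 3** Learning a clusterable mixture, with parameters $\zeta,\omega$

1. Compute $\mathcal L$ by Lemma 3.3, and set $\mathcal A\leftarrow\emptyset$
2. $\mathcal S\leftarrow\{2^{-j}H:H\in\mathcal L,\ j\in\mathbb Z,\ \zeta^2/(2k)\le2^{-j}\le1\}$
3. Repeat $\lceil\log_2(1/\zeta^2)\rceil$ times:
   - $\hat D\leftarrow$ FIT$(\mathcal L\cup\{\bar a:a\in\mathcal A\})$, using fresh samples
   - $\mathcal C\leftarrow\{f^+:f\in\mathcal S\cup\mathcal A,\ f^+\text{ is a weighted Gaussian}\}$
   - $\mathcal A\leftarrow$ SELECT$(\mathcal C)$
4. Output the $k$ heaviest members of $\mathcal A$, normalized and padded with zero weights if needed

---

The subroutines estimate their integrals by sampling from $\bar f$. We require the accuracy in step 3 of REFIT only when $\mathbb E_f[\mathbf 1_Sp^2]\ge\frac12\|p\|_f^2$ for all quadratics $p$. If the estimated normal equations are singular, we put $q_f=0$. In an orthonormal basis of quadratics, all integrands have bounded variance. So polynomially many draws make all estimates accurate with probability $0.99$. We analyze the run in which any inaccurate estimate is replaced by the exact value, which agrees with the real run on this event.

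To measure progress, let $\hat g_i$ be a member of $\mathcal A$ near $g_i$, or $0$ if there is none. By Lemma B.1(a), no member is near two components. Call the remaining members *spurious*, and let $s$ be their sum. Define

$$\Delta_i=(\sqrt{g_i}-\sqrt{\hat g_i})^2,\qquad \mathsf{Err}=\sum_i\int\Delta_i,\qquad \mathsf{Sp}=\int s,\qquad\delta=h^2(D,\hat D).$$

Primes denote the same quantities for $\mathcal A'$. The noise seen by component $i$ leaves out its own error:

$$\nu_i=\frac{(\sqrt{\hat D}-\sqrt D)^2+s+\sum_{j\ne i}\Delta_j}{D},\qquad n_i=\mathbb E_{G_i}\nu_i+\zeta^2 .$$

In Lemmas 3.6–3.9 we assume that every component has affinity at least $1/\Lambda$ with a member of $\mathcal L$, and that $c$ is small enough in terms of $\Lambda$. Constants $C$ depend only on $\Lambda$. In particular, they do not depend on $c$ or $\eta$.

**Lemma 3.6.** *There are $T,\theta_0>0$ depending only on $\Lambda$, and for every $\tau>0$ a constant $C_\tau=C_\tau(\Lambda)$, such that if $n_i\le\theta_0$ and $f$ is $\Lambda$-close to $g_i$, then*

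$$\ell(f^+,g_i)\le C_\tau\sqrt{n_i}+\tau\,\ell(f,g_i).$$

We next show that a round accepts little spurious weight, and that it improves the true components.

**Lemma 3.7** (Soundness). *At most one member of $\mathcal A'$ is near each $g_i$, and $\mathsf{Sp}'\le C(\delta+\sqrt c\,\mathsf{Err})$.*

**Lemma 3.8** (Completeness). *$\mathsf{Err}'\le\frac14\mathsf{Err}+C(\delta+\sqrt c\,\mathsf{Err}+\mathsf{Sp}+\zeta^2)$.*

With Lemma 3.4, these bounds give geometric convergence.

**Lemma 3.9.** *For a small enough constant $\eta$, the final set $\mathcal A$ satisfies $\mathbb E[\mathsf{Err}+\mathsf{Sp}]\le C\zeta^2$.*

This yields the first part of Theorem 1.1. For the second part, we stop at an accuracy independent of $\varepsilon$ and apply the following lemma.

**Lemma 3.10.** *Let $D$ be $c$-clusterable with weights at least $w$, where $c$ is below a small absolute constant. Suppose we are given a mixture with $\sum_i\|g_i-u_iH_i\|_1\le cw$. Then $\mathcal O(kd^2/\varepsilon^2)$ samples without advice and $\mathrm{poly}(d/(w\varepsilon))$ time reduce this error to $\varepsilon$, with probability $0.98$.*

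## 4 LOWER BOUND

An SQ algorithm asks for expectations of $[0,1]$-valued functions and receives them up to an additive tolerance. We use the following hidden-direction bound.

**Theorem 4.1** (Diakonikolas et al. (2017); for the testing form see Sections 2.2 and 3 of Diakonikolas et al. (2023)). *Fix a density $A$ on $\mathbb R$ with the first $t$ moments of $\mathcal N(0,1)$ and with $\chi^2(A,\mathcal N(0,1))<\infty$. Let $P_v$ be the product of $A$ along a unit vector $v\in\mathbb R^n$ and the standard Gaussian on $v^\perp$. For large $n$, distinguishing $\mathcal N(0,I_n)$ from $P_v$ with unknown $v$ requires $2^{n^{\Omega(1)}}$ queries or tolerance at most $n^{-\Omega(t)}$.*

We append coordinates that separate the components pairwise but reveal almost nothing. Regev & Vijayaraghavan (2017) discovered this effect below separation $\sqrt{\log k}$. Here we obtain it from linear codes.

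**Proof of Theorem 1.2.** *The hidden direction.* Fix $t$ large in terms of $p$. By Seymour & Zaslavsky (1984), there are reals $x_1,\dots,x_K$ whose uniform distribution has the first $t$ moments of $\mathcal N(0,1)$. Let $A_i=\mathcal N(\sqrt b\,x_i,1-b)$, with $b>0$ so small that $d_{\mathsf{TV}}(A_i,\mathcal N(0,1))\le\alpha/4$ for all $i$. Their average $A$ satisfies the hypotheses of Theorem 4.1. It has lighter tails than $\mathcal N(0,1)$, so $\varepsilon=d_{\mathsf{TV}}(A,\mathcal N(0,1))/3$ is positive. Define $P_{v,i}$ from $A_i$ as $P_v$ is defined from $A$. For the null instance, put $P_{0,i}=P_0=\mathcal N(0,I_n)$.

*The extra coordinates.* For a large multiple $m$ of $3$, take subspaces $V_0\subset V_1\subset\mathbb F_2^m$ of dimensions $m/3$ and $2m/3$ such that $V_1$ and $V_0^\perp$ have minimum distance at least $m/20$. A random nested pair works, since at most $2^{0.29m}$ words have smaller weight. Choose $K$ distinct cosets of $V_0$ in $V_1$, and set $n=k=K2^{m/3}$.

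For a word $y$ and $a\in(0,1/2)$, let $N_y=\mathcal N(a(-1)^y,I_m)$. Let $F_i$ be the average of $N_y$ over the $i$th coset, and $F$ its average over all words. Then $N_y/F=\prod_l(1+(-1)^{y_l}\tanh(az_l))$. Averaging over a coset keeps only the monomials indexed by $V_0^\perp$, and these are orthogonal under $F$. As $\mathbb E_F\tanh^2(az_l)\le2a^2$, we get

$$\chi^2(F_i,F)\le2^m(2a^2)^{m/20}.$$

For a small constant $a=a(p)$, this gives $d_{\mathsf{TV}}(F_i,F)\le k^{-p}/4$.

The components are $P_{v,i}\otimes N_y$, for $y$ in the $i$th coset. Any two have affinity at most $e^{-a^2m/40}\le k^{-\gamma}$, where $\gamma=a^2/40$.

*The predictor.* The joint density of the sample $X=(x,z)$ and its true label $Z$ is $\mu(x,z,y)=P_{v,i}(x)N_y(z)/k$. Put $\mu'(x,z,y)=P_v(x)N_y(z)/k$. The $X$-marginals of $\mu$ and $\mu'$ are within $k^{-p}/2$ in total variation. Given $X$, draw $Y\sim\mu'(\cdot\mid X)$, maximally coupled with $Z$. Then the law of $(X,Y)$ is within $k^{-p}/2$ of $\mu'$. Since $d_{\mathsf{TV}}(P_{v,i},P_v)\le\alpha/2$,

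$$\Pr[Y=Z=y]\ge\frac{1-\alpha/2}{k}-k^{-p},\qquad\Pr[Y=y]\le\frac1k+k^{-p}.$$

So precision and recall are at least $1-\alpha$ for large $k$.

Under $\mu'$, the pair $(z,y)$ has a known law and is independent of $x$. Hence a query of tolerance $k^{-p}$ to $(X,Y)$ can be answered with a query of tolerance $k^{-p}/2$ to $P_v$. The $x$-marginal of an $\varepsilon$-accurate hypothesis distinguishes $P_v$ from $P_0$, so Theorem 4.1 finishes the proof. □

## CONCLUSION

Label advice of any constant quality makes Gaussian mixtures learnable in polynomial time under a condition that involves neither the accuracy nor the number of components. Our constant $c$ depends on the quality of the advice, and we do not know whether an absolute constant suffices. The best constant in front of $\log k$ in the pairwise condition is also not determined by our results.

## REFERENCES

[LA] *Learning-Augmented Learning of Gaussian Mixture Models.* Manuscript.

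H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, Y. Plan. Nearly tight sample complexity bounds for learning mixtures of Gaussians via sample compression schemes. NeurIPS, 2018.

A. Bakshi, I. Diakonikolas, H. Jia, D. Kane, P. Kothari, S. Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. STOC, 2022.

A. Bhattacharyya, D. Choo, P. G. John, T. Gouleakis. Learning multivariate Gaussians with imperfect advice. ICML, 2025.

X. Bing, D. Kong, B. Li. Convergence and optimality of the EM algorithm under multi-component Gaussian mixture models. arXiv:2509.08237, 2025.

S. Chen, A. Kalavasis. Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154, 2026.

S. Dasgupta. Learning mixtures of Gaussians. FOCS, 1999.

A. Dempster, N. Laird, D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. JRSS B, 1977.

I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

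I. Diakonikolas, S. Hopkins, D. Kane, S. Karmalkar. Robustly learning any clusterable mixture of Gaussians. Preprint, 2020.

I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. SQ lower bounds for learning bounded covariance GMMs. arXiv:2306.13057, 2023.

J. Ergun, Z. Feng, S. Silwal, D. Woodruff, S. Zhou. Learning-augmented $k$-means clustering. ICLR, 2022.

M. Ivkov, P. Kothari. List-decodable covariance estimation. STOC, 2022.

J. Kwon, C. Caramanis. The EM algorithm gives sample-optimality for learning mixtures of well-separated Gaussians. COLT, 2020.

A. Moitra, G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. FOCS, 2010.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, 1986.

O. Regev, A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. FOCS, 2017.

P. Seymour, T. Zaslavsky. Averaging sets: a generalization of mean values and spherical designs. Advances in Mathematics, 1984.

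S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning.* Cambridge University Press, 2014.

## A PRELIMINARIES

For nonnegative numbers, the Euclidean triangle inequality gives

$$\Bigl(\sqrt{\textstyle\sum_j a_j}-\sqrt{\textstyle\sum_j b_j}\Bigr)^2\le\sum_j(\sqrt{a_j}-\sqrt{b_j})^2.\tag{3}$$

**Fact A.1** (Gaussian hypercontractivity). *For a quadratic $q$ and $p\ge2$, we have $(\mathbb E_f|q|^p)^{1/p}\le(p-1)\|q\|_f$. In particular, $\mathbb E_f[\phi q^2]\le9\sqrt{\mathbb E_f\phi}\,\|q\|_f^2$ whenever $0\le\phi\le1$.*

After an affine change of variables, any two Gaussians become $\bar g=\mathcal N(0,I)$ and $\bar f=\mathcal N(m,\mathrm{diag}(s_l))$. Direct integration gives

$$\mathrm{aff}(f,g)=\prod_l(1-a_l^2)^{1/4}\exp\Bigl(-\frac{m_l^2}{4(1+s_l)}\Bigr),\qquad a_l=\frac{s_l-1}{s_l+1}.\tag{4}$$

**Lemma A.2.** *For every $\Lambda$ there is $C$ such that $\mathrm{aff}(f,g)\ge1/\Lambda$ implies:*

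*(a) $\|\log(\bar f/\bar g)\|_g^2\le C\log(1/\mathrm{aff}(f,g))$;*

*(b) $\bar f(S)\le e^M\bar g(S)+C/M^2$ for all sets $S$ and all $M>0$;*

*(c) $\|p\|_f\le C\|p\|_g$ for all quadratics $p$;*

*(d) $\mathrm{aff}(f,g')\ge1/C$ whenever $\mathrm{aff}(g,g')\ge1/\Lambda$.*

*Proof.* By (4), all $s_l$ and $1/s_l$ are at most $4\Lambda^4$, and $\sum_l((s_l-1)^2+m_l^2)\le C\log(1/\mathrm{aff}(f,g))$. Moreover,

$$\log\frac{\bar f}{\bar g}=\sum_l\Bigl[\frac{s_l-1}{2s_l}(x_l^2-1)+\frac{m_l}{s_l}x_l\Bigr]-\frac12\sum_l\Bigl[\frac1{s_l}-1+\log s_l+\frac{m_l^2}{s_l}\Bigr].$$

Both the variance and the absolute value of the mean are therefore at most $C\log(1/\mathrm{aff}(f,g))$, which proves (a).

For (b), exchange $f$ and $g$ in (a) and apply Chebyshev's inequality to the event $\bar f>e^M\bar g$. For (c), Fact A.1 and the Paley–Zygmund inequality give $\bar f(p^2\ge\|p\|_f^2/2)\ge1/324$. By (b), this event has $\bar g$-probability bounded below. For (d), part (a) shows that $\bar f/\bar g$ and $\bar g'/\bar g$ are both bounded below on a set of $\bar g$-measure $1/2$. □

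**Lemma A.3.** *There is an absolute constant $r_0\in(0,1/10)$ such that, for every quadratic $q$ with $\|q\|_g\le r_0$, the function $f=ge^q$ is a weighted Gaussian $2$-close to $g$. The norms $\|\cdot\|_f$ and $\|\cdot\|_g$ agree on quadratics within a factor $2$. With absolute implied constants, and for $0\le\phi\le1$,*

$$(\mathbb E_g|e^q-1|^4)^{1/4}=\mathcal O(\|q\|_g),\qquad h^2(f,g)=\Theta(|g|\,\|q\|_g^2),$$

$$\int\phi\,(\sqrt f-\sqrt g)^2=\mathcal O\bigl(\sqrt{\mathbb E_g\phi}\;h^2(f,g)\bigr).$$

*Proof.* For small $r_0$, Fact A.1 gives $\mathbb E_ge^{8|q|}\le2$. So $f$ is an integrable exponential of a quadratic, hence a weighted Gaussian. Use $|e^y-1|\le|y|e^{|y|}$ and $|e^y-1-y|\le y^2e^{|y|}$ with Cauchy–Schwarz. They show that $e^q-1$ and $e^{q/2}-1$ have $L^4(\bar g)$ norm $\mathcal O(\|q\|_g)$, and that $\|e^{q/2}-1-q/2\|_g=\mathcal O(\|q\|_g^2)$. This gives $2$-closeness and the first two displayed bounds. Cauchy–Schwarz then gives the third, and also $\mathbb E_g[p^2|e^q-1|]=\mathcal O(r_0)\|p\|_g^2$, which compares the norms. □

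## B MISSING PROOFS FROM SECTION 3

### B.1 LIST DECODING AND DENSITY FITTING

**Proof of Lemma 3.3.** Put $a=\kappa^2/2$ and submit a batch of size $\mathcal O(n_0/\omega)$. For each $i$ and each power of two $m\in[|P_i|,2|P_i|/\kappa^2]$, pad $P_i$ with arbitrary points to size $m$ and apply Theorem 3.2.

If $w_i\ge\omega$, then $|C_i|\ge n_0$ with probability $0.99$. Condition on the true labels, and let $m$ be the least power of two that is at least $|C_i|/\kappa$. This value is tried, and it does not depend on the sample locations. For the analysis, extend $C_i$ to $m$ independent samples from $G_i$. The padded set shares at least $\kappa|C_i|\ge am$ points with these, so Theorem 3.2 applies. Repeat with $\mathcal O(\log2k)$ fresh batches, and let $\mathcal L$ consist of all nonsingular outputs. □

**Proof of Lemma 3.4.** The square-root approximation and the convex program below are due to Chen & Kalavasis (2026). We track how the error shrinks as the reference Gaussian improves.

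*Approximation.* Let $G\ne H$ have affinity at least $1/\Lambda$, and put $z=(1-\mathrm{aff}(G,H)^4)^{1/2}$. Then $z\le z_0:=(1-\Lambda^{-4})^{1/2}<1$ and $z^2\le2h^2(G,H)$. Use the coordinates of (4) with $H=\mathcal N(0,I)$, and let $b_l=m_l/(1+s_l)$. By (4), $|a_l|\le z$, and both $\sum a_l^2$ and $\sum b_l^2$ are at most $-\log(1-z^2)\le\Lambda^4z^2$.

Let $c_\beta$ be the orthonormal Hermite coefficients of $\varphi=\sqrt{G/H}$. The function $\sqrt{GH}$ is $\mathrm{aff}(G,H)$ times the density of $\mathcal N(b,\mathrm{diag}(1+a_l))$. The Hermite generating function therefore gives

$$\sum_\beta c_\beta\frac{y^\beta}{\sqrt{\beta!}}=\mathrm{aff}(G,H)\prod_le^{b_ly_l+a_ly_l^2/2}.$$

Put $\lambda=z^{-1/2}$, replace $y$ by $\sqrt\lambda\,y$, and integrate the squared modulus against the standard complex Gaussian. Since $\lambda|a_l|\le\sqrt{z_0}$, we obtain

$$\sum_\beta\lambda^{|\beta|}c_\beta^2\le\prod_l(1-\lambda^2a_l^2)^{-1/2}\exp\Bigl(\frac{\lambda b_l^2}{1-\lambda a_l}\Bigr)\le C.$$

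So the degree-$t$ truncation $p$ of $\varphi$ satisfies $\|\varphi-p\|_H^2\le\xi:=Cz^{t/2}$. Take $t$ large enough that $Cz_0^{t/2}\le1/2$.

Let $Q$ be the density proportional to $H(p^2+\xi)$, whose normalizing constant is at most $1+\xi$. Where $|p|\ge\varphi/2$, we have

$$\varphi^2\log\frac{\varphi^2}{p^2+\xi}\le4\varphi|\varphi-p|.$$

Elsewhere $\varphi\le2|\varphi-p|$, and the left side is at most $2\varphi|\varphi-p|\,|\log(\varphi^2/\xi)|$. By Cauchy–Schwarz and Lemma A.2(a),

$$\mathrm{KL}(G\|Q)\le\xi+\sqrt\xi\,\bigl(4+2\|\log(G/H)\|_G+2\log(1/\xi)\bigr)\le Cz^{t/6}\le\eta\,h^2(G,H)$$

for a large enough constant $t=t(\Lambda,\eta)$. The last step uses $z^{t/6}\le2z_0^{t/6-2}h^2(G,H)$. If $G=H$, take $Q=H$.

*Optimization.* For $H\in\mathcal K$, let $\psi_H$ be the vector of its orthonormal Hermite polynomials of degree at most $t$. Let $\Gamma(x)$ be block diagonal with blocks $H(x)\psi_H(x)\psi_H(x)^\top$. Its order is $N\le|\mathcal K|(d+1)^t$. Consider the densities $D_W=\langle W,\Gamma\rangle$, where $W$ is block diagonal, $\operatorname{tr}W=1$ and $W\succeq\frac{\zeta^2}{4N}I$.

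This convex set has diameter at most $2$. On it, the convex loss $-\log D_W(x)$ has gradient of Frobenius norm at most $\operatorname{tr}\Gamma/\langle W,\Gamma\rangle\le4N/\zeta^2$. Averaged projected stochastic gradient descent thus reaches expected excess loss $\zeta^2/2$ in $\mathcal O(N^2/\zeta^8)$ steps (Shalev-Shwartz & Ben-David, 2014, Chapter 14).

Construct $Q_i$ from $(G_i,H_i)$ as above. Then $\sum_iw_iQ_i=\langle W^*,\Gamma\rangle$ for some block diagonal $W^*\succeq0$ of trace one. Compare with the feasible matrix $(1-\frac{\zeta^2}4)W^*+\frac{\zeta^2}{4N}I$. By convexity of KL,

$$\mathbb E\,h^2(D,\hat D)\le\mathbb E\,\mathrm{KL}(D\|\hat D)\le\sum_iw_i\mathrm{KL}(G_i\|Q_i)+\zeta^2.\qquad\square$$

### B.2 RIGIDITY

We use the Gaussian interpolation of Maurey and Pisier (Pisier, 1986) and two classical facts about a measurable set $E\subset\mathbb R$.

- *Hardy–Littlewood.* The points lying in some interval $J$ with $|J\cap E|>|J|/2$ have total measure at most $6|E|$.
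- *Remez.* If $E$ is contained in an interval $J$ and $P$ has degree at most four, then $\sup_J|P|\le(4|J|/|E|)^4\sup_E|P|$.

**Proof of Lemma 3.5.** Assume $\bar f=\mathcal N(0,I)$. Put $q_j=\log(g_j/f)$, and partition $U$ into the sets $U_j=U\cap\{\pi_j\ge1-r\}$. On $U_j$ we have $|q_j|\le4r$, while $q_l\le2r+\log r<-1$ for $l\ne j$. Thus

$$x\in U\text{ and }|q_j(x)|\le1\quad\Longrightarrow\quad x\in U_j\text{ and }|q_j(x)|\le4r.\tag{5}$$

Draw $X,Y\sim\bar f$ independently. For $\theta\in I_0=[0,\pi/2]$, the point $X_\theta=X\cos\theta+Y\sin\theta$ also has law $\bar f$. Let $E=\{\theta\in I_0:X_\theta\notin U\}$. By Markov's inequality, with probability at least $1-40r$ we have $X,Y\in U$ and $|E|\le|I_0|/8$. Fix such a pair.

By Hardy–Littlewood, there is $\theta_*\in I_0\setminus E$ such that every interval containing $\theta_*$ has at least half its length outside $E$. Let $X_{\theta_*}\in U_j$, and let $J$ be the connected component of $\{\theta\in I_0:|q_j(X_\theta)|\le1\}$ containing $\theta_*$. It is a closed interval of positive length. By (5), $|q_j(X_\theta)|\le4r$ on at least half of $J$.

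With $u=\tan(\theta/2)\in[0,1]$, the function $(1+u^2)^2q_j(X_\theta)$ is a polynomial of degree at most four in $u$. Since $1\le d\theta/du\le2$, Remez gives

$$\sup_{\theta\in J}|q_j(X_\theta)|\le16^4\cdot16r<1$$

for small $r$. By continuity $J=I_0$, and (5) places both $X$ and $Y$ in $U_j$.

We have shown that $\sum_j\bar f(U_j)^2\ge1-40r$. Hence some $j$ has $\bar f(U_j)\ge1-40r$. By Fact A.1,

$$\|q_j\|_f^2\le16r^2+9\sqrt{40r}\,\|q_j\|_f^2 .$$

For small $r$ this gives $\|q_j\|_f\le6r$, and Lemma A.3 gives $\ell(f,g_j)\le12r\le r_0$. □

### B.3 ANALYSIS OF ONE ROUND

We first record the consequences of clusterability that we need.

**Lemma B.1.** *For small enough $c$, the following hold.*

*(a) If $\mathrm{aff}(f,g_i)\ge1/\Lambda_2$, then $\bar f(\pi_i<1-r)\le r$. For a given $f$, at most one $i$ has this affinity.*

*(b) $\sum_j\int(1-\pi_j)\Delta_j\le C\sqrt c\,\mathsf{Err}$ and $\sum_iw_in_i\le\delta+C\sqrt c\,\mathsf{Err}+\mathsf{Sp}+\zeta^2$.*

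*(c) Let $f$ be $\Lambda$-close to $g_i$. At any point where $\nu_i\le10^{-4}$:*

- *$|\log(\hat D/D)|\le3\sqrt{\nu_i}$;*
- *if $\pi_i\ge0.9$, then $B_f\le\hat D/4$;*
- *if $B_f\le\hat D/2$, then $|\log((\hat D-B_f)/g_i)|\le15\sqrt{\nu_i}$.*

*Proof.* (a) By Fact 2.2, $G_i(\pi_i<1-r)\le c/r$. Apply Lemma A.2(b). Uniqueness holds because the sets $\{\pi_i\ge1-r\}$ are disjoint.

(b) If $\hat g_j=0$, then $\int(1-\pi_j)\Delta_j\le cw_j=c\int\Delta_j$. Otherwise apply Lemma A.3 with $\phi=1-\pi_j$. The second bound follows from $\sum_i\pi_i=1$ and

$$\sum_i\pi_i\sum_{j\ne i}\Delta_j=\sum_j(1-\pi_j)\Delta_j.\tag{6}$$

(c) By the choice of $\Lambda_1$, the sum $B_f$ omits $\hat g_i$. By (a) and the choice of $\Lambda_2$, it includes every $\hat g_j$ with $j\ne i$. Its other terms are spurious. So (3) shows that $\sqrt{(g_i+B_f)/D}$ is within $\sqrt{\nu_i}$ of $1$, as is $\sqrt{\hat D/D}$. This gives the first claim, and shows that $g_i+B_f$ and $\hat D$ are both within $3\sqrt{\nu_i}\,D$ of $D$.

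If $\pi_i\ge0.9$, then $B_f\le0.13D\le\hat D/4$. If $B_f\le\hat D/2$, then $\hat D-B_f\ge0.48D$. Hence $|g_i/(\hat D-B_f)-1|\le12.5\sqrt{\nu_i}\le1/8$, which gives the last claim. □

**Proof of Lemma 3.6.** Let $q^*=\log(g_i/f)$. By Lemma A.2(a), both $\|q^*\|_f$ and $\|q^*\|_{g_i}$ are at most some $L=L(\Lambda)$. By Lemma B.1(c),

$$S^c\subseteq\{\nu_i>10^{-4}\}\cup\{\pi_i<0.9\}\cup\{|q^*|>T-1\}.$$

The first two sets have total $G_i$-measure at most $10^4n_i+10c$. The third has $\bar f$-measure at most $L^2/(T-1)^2$. By Lemma A.2(b), taking $T$ large and $\theta_0,c$ small gives $\bar f(S^c)\le1/324$. Fact A.1 then gives $\mathbb E_f[\mathbf 1_Sp^2]\ge\frac12\|p\|_f^2$ for all quadratics $p$.

Let $q$ be the exact minimizer. Then $q-q^*$ is the orthogonal projection of $F-q^*$ onto quadratics in $L^2(\mathbf 1_S\bar f)$, so

$$\|q-q^*\|_f^2\le2\,\mathbb E_f[\mathbf 1_S(F-q^*)^2].$$

On $S$ we have $|F-q^*|\le T+|q^*|$. Together with Lemma B.1(c), this gives $(F-q^*)^2\le10^4(T+|q^*|)^2\nu_i$ on $S$.

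Fix $M\ge T$. Where $|q^*|\le M$, we have $\bar f\le\Lambda e^MG_i$. Where $|q^*|>M$, we have $\mathbf 1_S(F-q^*)^2\le4(q^*)^4/M^2$. Therefore

$$\mathbb E_f[\mathbf 1_S(F-q^*)^2]\le10^4(T+M)^2\Lambda e^Mn_i+\frac{324L^2}{M^2}\|q^*\|_f^2 .$$

Add the numerical error $\zeta\le\sqrt{n_i}$, change norms by Lemma A.2(c), and take $M$ large in terms of $\tau$ and $\Lambda$. □

**Proof of Lemma 3.7.** On $R_f$ we have $f>\hat D/4$. Hence the sets $R_f$ of accepted candidates are pairwise disjoint. Each has $\bar f(R_f)\ge1-2r$.

Suppose $f$ is accepted before $f'$ and both are near $g_i$. On $R_{f'}$ we have $f\le\hat D/4\le e^rf'/4$, so $\log(f'/f)\ge1$. This contradicts $\|\log(f'/f)\|_{f'}\le4r_0<0.4$, and proves the first claim.

A spurious $f\in\mathcal A'$ is therefore near no component. Let

$$\mathrm{Bad}=\{|\log(\hat D/D)|>r\},\qquad\mathrm{Amb}=\{\max_j\pi_j<1-r\}.$$

Since $R_f\setminus(\mathrm{Bad}\cup\mathrm{Amb})\subseteq U$, Lemma 3.5 gives $\bar f(R_f\cap(\mathrm{Bad}\cup\mathrm{Amb}))>2r$. There are two cases.

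*Case 1: $\bar f(R_f\cap\mathrm{Bad})\ge r$.* On this set, $f\le e^r\hat D\le C(\sqrt{\hat D}-\sqrt D)^2$.

*Case 2: $\bar f((R_f\cap\mathrm{Amb})\setminus\mathrm{Bad})>r$.* By Lemma B.1(a), $\mathrm{aff}(f,g_j)<1/\Lambda_2$ for all $j$, so $B_f$ includes every $\hat g_j$. On the set in question, $\sum_j\hat g_j\le\hat D/4\le D/2$ and $f\le2D$, and every $1-\pi_j$ exceeds $r$. By (3),

$$\sum_j(1-\pi_j)\Delta_j\ge r(1-1/\sqrt2)^2D\ge f/C$$

on that set.

In both cases,

$$|f|\le C\int_{R_f}\Bigl[(\sqrt{\hat D}-\sqrt D)^2+\sum_j(1-\pi_j)\Delta_j\Bigr].$$

Sum over the disjoint sets $R_f$ and apply Lemma B.1(b). □

**Proof of Lemma 3.8.** We choose $\tau\le1/2$ small in terms of $\Lambda$, then $\theta\le\theta_0$ small in terms of $\tau$, and $c$ last. Call $i$ *quiet* if $n_i\le\theta$ and $w_i\ge\zeta^2/k$. The other components have total weight at most $\theta^{-1}\sum_iw_in_i+\zeta^2$.

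For quiet $i$, let $f_i^0=\hat g_i$ if this is nonzero. Otherwise let $f_i^0$ be a member of $\mathcal S$ that is $\Lambda$-close to $g_i$. In either case $e_i=\ell(f_i^0,g_i)$ satisfies $e_i\le L$ and $w_ie_i^2\le C_0\int\Delta_i$, with $C_0$ independent of $\tau$. By Lemma 3.6, $f_i=(f_i^0)^+$ satisfies

$$\ell(f_i,g_i)\le C_\tau\sqrt{n_i}+\tau e_i\le C_\tau\sqrt\theta+\tau L.\tag{7}$$

The right side can be made as small as we wish. In particular, $f_i$ is near $g_i$ and belongs to $\mathcal C$. Call a quiet $i$ *blocked* if, just after SELECT processes $f_i$, no accepted candidate is near $g_i$.

*Quiet components that are not blocked.* Here $\mathrm{res}(\hat g_i')\le\mathrm{res}(f_i)$. For any $f$ near $g_i$, Lemma 3.6 and the triangle inequality give

$$\tfrac12\ell(f,g_i)-C_\tau\sqrt{n_i}\le\|q_f\|_{g_i}\le\tfrac32\ell(f,g_i)+C_\tau\sqrt{n_i},$$

and $\mathrm{res}(f)$ is within a factor $2$ of $\|q_f\|_{g_i}$. Applying this to $\hat g_i'$ and $f_i$, and using (7), we get

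$$\ell(\hat g_i',g_i)\le12\tau e_i+22C_\tau\sqrt{n_i}.$$

For small $\tau$, Lemma A.3 now yields $\int\Delta_i'\le\frac18\int\Delta_i+Cw_in_i$.

*Blocked components.* Consider

$$V=\{\nu_i\le(r/10)^2,\ \ \pi_i\ge1-r/10,\ \ |\log(f_i/g_i)|\le r/10\}.$$

Markov's inequality gives $G_i(V^c)\le100(n_i+\ell(f_i,g_i)^2)/r^2+10c/r$. By (7) and Lemma A.2(b), our choices ensure $\bar f_i(V)\ge1-r/2$. By Lemma B.1(c), the first two conditions defining $R_{f_i}$ hold on $V$.

Since $f_i$ was rejected, $\bar f_i(R_{f_i})\le1-r$. So the third condition fails on a set $V'\subseteq V$ with $\bar f_i(V')\ge r/2$. By Lemma A.2(b), $G_i(V')\ge1/C$. No candidate accepted so far is near $g_i$, so on $V'$,

$$s'+\sum_{j\ne i}\hat g_j'>\hat D/4\ge D/5,\qquad\sum_{j\ne i}g_j\le D/100.$$

By (3), $s'+\sum_{j\ne i}\Delta_j'\ge D/10$ on $V'$. Hence

$$w_i\le C\int\pi_i\Bigl(s'+\sum_{j\ne i}\Delta_j'\Bigr).$$

Sum over blocked $i$, using (6) and Lemma B.1(b) for $\mathcal A'$. The blocked components have total weight at most $C(\mathsf{Sp}'+\sqrt c\,\mathsf{Err}')$.

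*Summing up.* Every $i$ satisfies $\int\Delta_i'\le3w_i$. Combining the three kinds of components gives

$$\mathsf{Err}'\le\tfrac18\mathsf{Err}+C\Bigl(\sum_iw_in_i+\zeta^2+\mathsf{Sp}'+\sqrt c\,\mathsf{Err}'\Bigr).$$

Take $C\sqrt c\le1/2$, absorb the last term, and apply Lemmas B.1(b) and 3.7. □

**Proof of Lemma 3.9.** Apply Lemma 3.4 with $H_i=\hat g_i/|\hat g_i|$ when $\hat g_i\ne0$, and with a suitable member of $\mathcal L$ otherwise. Nonzero vectors satisfy $\|u\|\cdot\|u/\|u\|-v/\|v\|\|\le2\|u-v\|$, and always $h^2(G_i,H_i)\le2$. So $w_ih^2(G_i,H_i)\le4\int\Delta_i$ in both cases, and

$$\mathbb E[\delta\mid\mathcal A]\le4\eta\,\mathsf{Err}+\zeta^2 .$$

Let $C_1\ge1$ be the constant of Lemma 3.8, and put $\Phi=\mathsf{Err}+2C_1\mathsf{Sp}$. By Lemmas 3.7 and 3.8,

$$\mathbb E[\Phi'\mid\mathcal A]\le\bigl(\tfrac14+C(\eta+\sqrt c)\bigr)\mathsf{Err}+C_1\mathsf{Sp}+C\zeta^2\le\tfrac12\Phi+C\zeta^2$$

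for small $\eta$ and $c$. Initially $\Phi=1$, and the claim follows. □

### B.4 THE FINAL REFINEMENT

We match moments on a fixed soft partition. Regev & Vijayaraghavan (2017) use fixed regions in a similar way for spherical mixtures. The contraction is a form of the missing-information principle of Dempster et al. (1977).

**Proof of Lemma 3.10.** Put $f_i=u_iH_i$, $M=\sum_if_i$ and $\rho_i=f_i/M$. The function $ab/(a+b)$ is $1$-Lipschitz in each variable, so

$$\mathbb E_{H_i}[1-\rho_i]\le(cw_i+cw)/u_i\le3c.$$

For tuples of quadratics, let $|q|^2=\sum_iu_i\|q_i\|_{H_i}^2$. Let $\mathcal Q$ be the convex set of tuples with all $\|q_i\|_{H_i}\le b$, for a small absolute constant $b\le r_0$. Put $q_i^*=\log(g_i/f_i)$. Lemma A.2(a) and $1-\mathrm{aff}\le d_{\mathsf{TV}}$ give $\|q_i^*\|_{H_i}^2=\mathcal O(\|g_i-f_i\|_1/w_i)$. Thus $q^*\in\mathcal Q$ and $|q^*|^2=\mathcal O(cw)$.

Let $D_q=\sum_jf_je^{q_j}$, and let $\Psi(q)_i$ be the projection of $D_q/M=\sum_j\rho_je^{q_j}$ onto quadratics in $L^2(H_i)$. For any functions $z_j$, Jensen's inequality gives

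$$\sum_iu_i\Bigl\|\sum_j\rho_jz_j\Bigr\|_{H_i}^2\le\sum_ju_j\|z_j\|_{H_j}^2.\tag{8}$$

*Contraction.* Let $q,q'\in\mathcal Q$ and $p=q-q'$. Write $e^{q_j}-e^{q_j'}=p_j+z_j$, where $z_j=p_j\int_0^1(e^{q_j'+tp_j}-1)\,dt$. By Fact A.1 and Lemma A.3, $\|z_j\|_{H_j}=\mathcal O(b)\|p_j\|_{H_j}$. By (8), the $z_j$ contribute norm $\mathcal O(b)|p|$ to $\Psi(q)-\Psi(q')$.

For the linear part, let $v$ be a quadratic with $\|v\|_{H_i}=1$. Cauchy–Schwarz and Fact A.1 give

$$\Bigl(\mathbb E_{H_i}\Bigl[v\sum_{j\ne i}\rho_j(p_j-p_i)\Bigr]\Bigr)^2\le9\sqrt{3c}\ \mathbb E_{H_i}\sum_j\rho_j(p_j-p_i)^2.$$

Maximize over $v$, multiply by $u_i$, and sum over $i$. Since $\int M\sum_{i,j}\rho_i\rho_j(p_i-p_j)^2\le2|p|^2$, we conclude that

$$|\Psi(q)-\Psi(q')-p|\le\mathcal O(b+c^{1/4})|p|\le|p|/2.\tag{9}$$

*Estimation.* Let $\psi_i$ be the vector of orthonormal Hermite polynomials of degree at most two for $H_i$. The coordinates of $\Psi(q)_i$ are $u_i^{-1}\int\rho_i\psi_iD_q$. Since $\int D_q\le2$, their empirical estimate from $n$ draws from the normalized $D_q$ has mean squared error, in $|\cdot|$, at most

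$$\frac2n\sum_i\mathbb E_{H_i}\bigl[\|\psi_i\|_2^2\,D_q/M\bigr]\le\frac{\mathcal O(d^2)}n\sum_i\|D_q/M\|_{H_i}\le\frac{\mathcal O(kd^2)}n\Bigl(1+\frac{|q|}{\sqrt w}\Bigr).$$

The last step applies (8) to $z_j=e^{q_j}-1$. As $D_{q^*}=D$, we obtain from $\mathcal O(kd^2/\varepsilon^2)$ samples a tuple $y$ with $|y-\Psi(q^*)|\le\varepsilon/20$, with probability $0.99$. For a known $q\in\mathcal Q$, polynomially many simulated draws estimate $\Psi(q)$ to the same accuracy, with any inverse-polynomial failure probability.

Starting from $0$, repeatedly replace $q$ by the projection onto $\mathcal Q$ of $q+y-\Psi(q)$, using these estimates. By (9), each step takes $|q-q^*|$ to at most $\frac12|q-q^*|+\varepsilon/10$. After $\mathcal O(\log(2/\varepsilon))$ steps, $|q-q^*|\le\varepsilon/4$. The bound on $z_j$ then gives

$$\sum_i\|f_ie^{q_i}-g_i\|_1\le2\sum_iu_i\|q_i-q_i^*\|_{H_i}\le\varepsilon/2.$$

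Normalizing the weights at most doubles this error. □

### B.5 PUTTING THINGS TOGETHER

**Proof of Theorem 1.1.** Run Algorithm 3 with $\zeta=\varepsilon/C$ for a large $C=C(\kappa)$. Each round increases $|\mathcal A|$ by at most $|\mathcal S|$. So the loop uses polynomial time and at most $n=\mathrm{poly}(dk/\varepsilon)$ samples, where $n$ does not depend on $\omega$. Choose $\omega=\min\{\varepsilon/(8k),\,1/(100kn)\}$.

With probability $0.99$, the loop sees no sample from a component of weight below $\omega$. We may therefore analyze it on the normalized mixture of the other components. That mixture is still $c$-clusterable, and its weighted components differ from those of $D$ by at most $\varepsilon/4$ in total $L^1$ norm. By Lemma 3.3, with probability $0.99$ the list $\mathcal L$ covers all of its components.

By Lemma 3.9 and Markov's inequality, $\mathsf{Err}+\mathsf{Sp}=\mathcal O_\kappa(\zeta^2)$ with probability $0.99$. Cauchy–Schwarz gives $\sum_i\|g_i-\hat g_i\|_1\le3\sqrt{\mathsf{Err}}$. When we keep the $k$ heaviest members, each discarded $\hat g_i$ is displaced by a distinct spurious member of at least its weight. Assign the retained spurious members to unused indices. The error is then at most $3\sqrt{\mathsf{Err}}+2\,\mathsf{Sp}$, and normalization at most doubles it. Including the simulated integrals, the total failure probability is at most $0.04$. This proves the first claim.

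If all weights are at least $w$, run the same algorithm with $\omega=w$ and accuracy $cw$. Since $k\le1/w$, it uses $\mathrm{poly}(d/w)$ samples, and only those of Lemma 3.3 go to the oracle. Lemma 3.10 completes the proof. □
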